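# DELTA SEQUENCE ESTIMATORS ARE MINIMAX WITHIN A FACTOR OF TWO OVER CONVEX CLASSES OF DENSITIES

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ independent observations are drawn from a density $f$ in a given convex class, and that $f(x)$, or any other affine functional bounded on the class, is to be estimated. A number $\Omega_n$ is defined by a maximization over pairs of densities. For every $n$, some estimator of delta sequence form has mean square error at most $\Omega_n^2$ throughout the class, and no estimator of any form has maximum mean square error below $\frac12\Omega_n^2$. For Sobolev balls this strengthens the rate obtained by Walter and Blum to a bound within a factor 2 of the minimax risk, at every point and sample size. The best general factor previously available was about 7. An example shows that the best factor exceeds $25/16$, so the bound $1.25$ known for Gaussian noise fails for i.i.d. samples. Finally, for delta sequence estimators the risk of a convex class is at most $4/3$ times that of its hardest pair, and $4/3$ is exact.

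*AMS 2020 subject classifications.* Primary 62G07; secondary 62C20.

*Key words and phrases.* Density estimation, delta sequences, minimax risk, Hellinger affinity, Sobolev spaces.

## 1. Introduction

Kernel, histogram and orthogonal series estimators of a density all have the form $n^{-1}\sum_i\delta(x,X_i)$. Walter and Blum (1979) treated them together as delta sequence estimators. Their main theorem gives the mean square rate $O(n^{-2\beta/(2\beta+1)})$ for densities in the Sobolev space $W_p^{(s)}$, where $\beta\le s-1/p$ measures the speed of the delta sequence. By Wahba (1975), the exponent corresponding to $\beta=s-1/p$ cannot be improved over a Sobolev ball. What the theorem leaves open is how much is lost, at a given sample size, by using an estimator of this form.

Several answers have been given since. Sacks and Ylvisaker (1981) found asymptotically optimal kernels, and Brown and Farrell (1990) computed finite sample lower bounds for particular classes. For a linear functional observed in Gaussian white noise, the work of Ibragimov and Has'minskii (1984), Donoho and Liu (1991) and Donoho (1994) shows that the best affine estimator is within a factor $1.25$ of minimax over a convex class. Donoho and Liu carried this factor over to several classes of densities in the limit $n\to\infty$. They also related rates of convergence to a modulus of continuity in Hellinger distance.

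For fixed $n$, Juditsky and Nemirovski (2009) proved near optimality of affine estimators for the length of confidence intervals, in models which include finite sample spaces. The result closest to ours is that of Polyanskiy and Wu (2019). For convex classes satisfying certain topological conditions, they bounded the minimax mean square error above and below by multiples of a squared $\chi^2$ modulus, the upper bound coming from a sample mean. Their two bounds differ by a factor of about 7. We know of no smaller factor valid for all convex classes and all $n$.

Here we obtain the factor 2, for every convex class and every bounded affine functional. Both bounds are new. The upper bound comes from a kernel which is explicit whenever a certain extremal pair of densities exists and is positive. The lower bound comes from writing the segment between two densities as a circle of complex square roots. For Sobolev balls with $s>1/p$ the kernels form a delta sequence in the sense of Walter and Blum, and it has the best rate that their theorem allows.

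The limiting factor $1.25$ remains the better one for the classes treated by Donoho and Liu. We show, however, that it is false in general. The best universal factor lies between $25/16$ and 2, and we do not determine it. We do determine the exact constant in a related question. In Gaussian noise a convex class is no harder for affine estimators than its hardest one-dimensional subfamily. For i.i.d. samples this holds only up to the factor $4/3$.

## 2. Delta sequence estimators and their risk

Let $J$ be an open interval, $\mathcal F$ a convex set of densities on $J$, and $T$ an affine real function on $\mathcal F$ with $|Tf|\le M<\infty$. The main case is $Tf=f(x)$. Except in Corollary 1 and the examples, $J$ may be replaced by any $\sigma$-finite measure space.

Let $X_1,\dots,X_n$ be i.i.d. with density $f\in\mathcal F$. A *kernel* is a measurable function $\delta$ on $J$. It defines the estimator

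$$\hat T=\frac1n\sum_{i=1}^n\delta(X_i),\tag{1}$$

whose mean square error is

$$r(\delta,f)=(E_f\delta-Tf)^2+\frac1n\operatorname{Var}_f\delta=\frac1nE_f(\delta-Tf)^2+\Big(1-\frac1n\Big)(E_f\delta-Tf)^2.\tag{2}$$

When $Tf=f(x)$ the kernel depends on $x$ and $n$. As in [15], bounded measurable functions $\delta_n(x,t)$ on $J\times J$ form a *delta sequence* if $\int\delta_n(x,t)\phi(t)\,dt\to\phi(x)$ for all $x\in J$ and $\phi\in C_c^\infty(J)$.

**DEFINITION 1.** The minimax risk $R_n$ is the infimum of $\sup_{f\in\mathcal F}E_f(\hat T-Tf)^2$ over all estimators. The same infimum over estimators of the form (1) is denoted by $D_n$, or by $D_n(\mathcal G)$ when $\mathcal F$ is replaced by a subset $\mathcal G$.

**DEFINITION 2.** For densities $f$ and $g$ put $A(f,g)=\int\sqrt{fg}$ and $d(f,g)=A(f,g)^{-1}-1\in[0,\infty]$. Let

$$\Omega_n=\sup_{f,g\in\mathcal F}\frac{Tf-Tg}{2+n\,d(f,g)}.\tag{3}$$

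Thus $\Omega_n\le M$. By convexity, $\Omega_n>0$ unless $T$ is constant.

**EXAMPLES.**

(i) *Smoothness classes.* One may take $Tf=f(x)$ on a Lipschitz ball, or on a ball of $W_p^{(s)}$ with $s>1/p$. Derivatives of $f$ may be treated likewise when they are bounded on the ball.

(ii) *Restricted classes.* Any convex restriction may be added, such as monotonicity or a bound $f(x)\le a$. The latter describes low density regions like those studied in [10]. The class may depend on $n$.

(iii) *Several variables.* Smoothness classes on irregular domains, such as those of [2], are covered whenever they are convex and $f(x)$ is bounded on them.

The following lemma reduces the construction of kernels to finite families.

**LEMMA 1.** *Let $\sigma>0$ and $\Lambda=M+2n\sigma$.*

(a) *If $r(\delta,f)\le\sigma^2$, the same is true after $\delta$ is truncated at $\pm\Lambda$.*

(b) *Suppose that for each finite $\mathcal G\subset\mathcal F$ and each $\varepsilon>0$ some kernel bounded by $\Lambda$ has risk at most $\sigma^2+\varepsilon$ on $\mathcal G$. Then some kernel bounded by $\Lambda$ has risk at most $\sigma^2$ on $\mathcal F$.*

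For (a), let $\delta'$ be the truncated kernel and $Z=|\delta-\delta'|$. Where $Z>0$ we have $|\delta-Tf|=|\delta'-Tf|+Z$ and $|\delta'-Tf|\ge2n\sigma$. Hence everywhere

$$(\delta-Tf)^2\ge(\delta'-Tf)^2+4n\sigma Z.$$

In particular $E_fZ\le\sigma/4$. In the last expression in (2), truncation lowers the first term by at least $4\sigma E_fZ$. It raises the second by at most $2\sigma E_fZ+(E_fZ)^2$, which is no larger.

For (b), the ball of radius $\Lambda$ in $L^\infty$ is weak-\* compact. On it $E_f\delta$ is continuous, and $E_f\delta^2=\sup_{\phi\in L^\infty}E_f(2\phi\delta-\phi^2)$ is lower semicontinuous. The sets $\{\delta:r(\delta,f)\le\sigma^2+\varepsilon\}$ are therefore closed. They have the finite intersection property, so they have a common point. ∎

## 3. Mean square bounds for every sample size

**THEOREM 1.** *Let $\mathcal F$ be a convex class of densities, $T$ a bounded affine functional on it, and $n\ge1$. Then*

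(i) *there is a kernel with $|\delta|\le M+2n\Omega_n$ such that $r(\delta,f)\le\Omega_n^2$ for all $f\in\mathcal F$;*

(ii) $R_n\ge\frac12\Omega_n^2$;

(iii) $D_n\ge(\frac43+\frac1n)^{-1}\Omega_n^2$.

*In particular*

$$\tfrac12\Omega_n^2\le R_n\le D_n\le\Omega_n^2\le2R_n.\tag{4}$$

We prove (i) in this section and the lower bounds in the next. We may assume that $T$ is not constant. We begin with the case in which the kernel can be written down.

**PROPOSITION 1.** *Suppose that $\Omega_n>0$ and that the supremum in (3) is attained at a pair $(f_+,f_-)$. Suppose also that $f_+$ and $f_-$ are positive on a set outside which all members of $\mathcal F$ vanish. Then the kernel defined on that set by*

$$\delta=\frac{Tf_++Tf_-}{2}+\frac{n\Omega_n}{A(f_+,f_-)}\,y,\qquad y=\frac{\sqrt{f_+}-\sqrt{f_-}}{\sqrt{f_+}+\sqrt{f_-}},\tag{5}$$

*satisfies $r(\delta,f)\le\Omega_n^2$ for all $f\in\mathcal F$.*

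To prove this, write $A$ and $d$ for their values at $(f_+,f_-)$. After an affine change of $T$ we have $\Omega_n=1$ and $Tf_\pm=\pm(1+nd/2)$. Put

$$K=n/A^2=n(1+d)^2,\qquad C=1-nd^2/2.$$

Fix $f\in\mathcal F$ and let $A_\varepsilon=A((1-\varepsilon)f_++\varepsilon f,\,f_-)$. Since $(f_+,f_-)$ is extremal,

$$Tf-Tf_+\le-\frac{n}{AA_\varepsilon}\cdot\frac{A_\varepsilon-A}{\varepsilon}.$$

As $\varepsilon\downarrow0$ we have $A_\varepsilon\to A$. By concavity of the square root and monotone convergence, the difference quotient tends to $\frac12(E_f\sqrt{f_-/f_+}-A)$, and the inequality forces this limit to be finite. Now

$$\sqrt{f_-/f_+}=1-2y+\frac{2y^2}{1+y},\qquad Tf_+-\tfrac12K(1-A)=C.$$

With $e=Tf-KE_fy$ we obtain the first of the inequalities

$$KE_f\frac{y^2}{1+y}\le C-e,\qquad KE_f\frac{y^2}{1-y}\le C+e.\tag{6}$$

The second follows on replacing $T$ by $-T$ and interchanging $f_+$ and $f_-$. Adding the two for $f=f_+$ shows that $C>0$.

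Let $u=e/C$. By the Schwarz inequality,

$$\frac{(1+u)^2}{1+y}+\frac{(1-u)^2}{1-y}\ge2.$$

We multiply the inequalities (6) by $(1+u)^2$ and $(1-u)^2$ respectively and add, which gives

$$KE_fy^2\le C(1-u^2)=C-e^2/C.\tag{7}$$

Put $w=e^2/C+K(E_fy)^2$. The variance of the estimator is $K\operatorname{Var}_fy$, which by (7) is at most $C-w$. In particular $w\le C$. Its squared bias is

$$\Big(Tf-\frac nAE_fy\Big)^2=\big(e+d\sqrt{nK}\,E_fy\big)^2\le(C+nd^2)w=(2-C)w,$$

again by the Schwarz inequality. Since $w\le C\le1$, the mean square error is at most $C+(1-C)w\le1$. ∎

We now prove Theorem 1(i). Let $\mathcal G\subset\mathcal F$ be finite, let $\bar f$ be the average of its members, and put

$$\mathcal G_\varepsilon=(1-\varepsilon)\operatorname{conv}\mathcal G+\varepsilon\bar f.$$

The members of $\mathcal G_\varepsilon$ are positive exactly where $\bar f$ is. On this class the ratio in (3) is a continuous function of the mixing weights, so its supremum is attained, and it is at most $\Omega_n$. Proposition 1 supplies a kernel with risk at most $\Omega_n^2$ on $\mathcal G_\varepsilon$. (A constant kernel does so if $T$ is constant there.)

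By Lemma 1(a) this kernel may be taken bounded by $M+2n\Omega_n$. For such kernels the risks at $f$ and at $(1-\varepsilon)f+\varepsilon\bar f$ differ by $O(\varepsilon)$, uniformly. Lemma 1(b) completes the proof. ∎

**REMARK (i).** The idea of reading an estimator off an extremal pair is taken from [5] and [8]. In [8] the summand is the logarithm of the likelihood ratio. The bounded function $y$ is one of those used for robust testing by Baraud and Birgé [1]. Its use here rests on (7), which controls bias and variance jointly at each density instead of bounding their maxima separately.

**REMARK (ii).** Only pairwise independence is needed for (2), and hence for part (i).

We next specialize to the setting of Theorem 1 of [15]. We write $\Omega_n(x)$ and $R_n(x)$ when $Tf=f(x)$.

**COROLLARY 1.** *Let $s\ge1$ be an integer, $1\le p\le\infty$, $\beta=s-1/p>0$ and $L>0$. Let $\mathcal F$ consist of the densities on $J$ with $f^{(s-1)}$ locally absolutely continuous and $\|f^{(s)}\|_p\le L$. There is a delta sequence $\{\delta_n\}$ whose estimators satisfy*

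$$E_f[\hat f_n(x)-f(x)]^2\le\Omega_n(x)^2\le2R_n(x)$$

*for all $n\ge1$, $x\in J$ and $f\in\mathcal F$. Moreover $\sup_x\Omega_n(x)^2=O(n^{-2\beta/(2\beta+1)})$. The mean square error has this order, uniformly on $J$, at every density in $W_p^{(s)}(J)$.*

Let $I\subset J$ be an interval of length $h$ containing $x$. On $I$ a function $u$ differs from its Taylor polynomial of degree $s-1$ at $x$ by at most $h^\beta\|u^{(s)}\|_p$. Since all norms on these polynomials are equivalent,

$$|u(x)|\le c_s\Big(\frac1h\int_I|u|+h^\beta\|u^{(s)}\|_p\Big).\tag{8}$$

Taking $h=h_0=\min(1,|J|)$ shows that the members of $\mathcal F$ have a common bound $M$. They are also equicontinuous. This follows from Hölder's inequality if $s=1$, and from the boundedness of the Taylor polynomials if $s\ge2$.

For $f,g\in\mathcal F$ and $d=d(f,g)$ we have

$$\int_I|f-g|\le2\sqrt{Mh}\,\|\sqrt f-\sqrt g\|_2\le2\sqrt{2Mhd}\le(2+nd)\sqrt{Mh/n}.$$

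So (8) gives $\Omega_n(x)\le c_s\{(M/nh)^{1/2}+Lh^\beta\}$. The choice $h=h_0n^{-1/(2\beta+1)}$ yields the rate.

It remains to assemble the kernels into a delta sequence. Give the ball of radius $(2n+1)M$ in $L^\infty(J)$ its compact metrizable weak-\* topology. By equicontinuity, $\Omega_n(x)$ is continuous. Hence the pairs $(x,\delta)$ for which $\delta$ has risk at most $\Omega_n(x)^2$ on $\mathcal F$ form a closed set. Its sections are nonempty by Theorem 1(i).

A closed relation with nonempty sections in a compact metric space has a Borel selection [9], say $x\mapsto\delta^x$. Extend $\delta^x$ by zero outside $J$. Then

$$\delta_n(x,t)=\limsup_{k\to\infty}k\int_t^{t+1/k}\delta^x$$

is a bounded, jointly measurable version.

Choose a positive density $f_0$ on $J$ with $\|f_0^{(s)}\|_p<L$. The uniform density serves if $J$ is bounded, and a sufficiently wide normal density conditioned on $J$ serves otherwise. For $\phi\in C_c^\infty(J)$ and small $\varepsilon>0$, both $f_0$ and $(1-\varepsilon\int\phi)f_0+\varepsilon\phi$ lie in $\mathcal F$. The bias tends to zero at both, so $\int\delta_n(x,t)\phi(t)\,dt\to\phi(x)$.

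Finally, if $f$ is any density in $W_p^{(s)}(J)$, then $(1-\varepsilon)f_0+\varepsilon f\in\mathcal F$ for some $\varepsilon>0$. The bias is affine in the density and the variance is concave. The mean square error at $f$ is therefore at most $(4\varepsilon^{-2}+\varepsilon^{-1})\Omega_n(x)^2$. ∎

## 4. Lower bounds and exactness of the constants

For two distinct densities $f$ and $g$ let

$$f_u=\frac{1+u}2f+\frac{1-u}2g,\qquad-1\le u\le1.$$

Write $A=A(f,g)$, $d=d(f,g)$ and $\mu=nd/2$.

We first observe that *the supremum in (3) may be restricted to pairs with $\mu\le1$.* For $0\le\rho\le1$ we have $f_\rho f_{-\rho}=(1-\rho^2)f_0^2+\rho^2fg$. Minkowski's inequality then gives

$$A(f_\rho,f_{-\rho})\ge(1-\rho^2+\rho^2A^2)^{1/2}.$$

Since $t^{-1/2}$ is convex, $d(f_\rho,f_{-\rho})\le\rho^2d$. If $1<\mu<\infty$, take $\rho=\mu^{-1/2}$. The new pair satisfies the restriction, and its ratio in (3) is no smaller in absolute value because $2\sqrt\mu\le1+\mu$. Pairs with $\mu=\infty$ contribute zero.

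**PROPOSITION 2.** *Let $p_0,\dots,p_n$ be the binomial probabilities with parameters $n$ and $\eta=(1-A)/2$. Every estimator $U$ based on $n$ observations satisfies*

$$\frac1{2\pi}\int_0^{2\pi}E_{f_{\cos\alpha}}(U-\cos\alpha)^2\,d\alpha\ \ge\ \frac12-\sum_{k=0}^{n-1}\frac{p_kp_{k+1}}{p_k+p_{k+1}}.\tag{9}$$

*If $\mu\le1$, the right side is at least $\frac12(1+\mu)^{-2}$.*

We may take $U$ nonrandomized with $|U|\le1$. Let $\phi_0=\frac12(\sqrt f+\sqrt g)$ and $\phi_1=\frac12(\sqrt f-\sqrt g)$. These functions are orthogonal, their squared norms are $1-\eta$ and $\eta$, and

$$f_{\cos\alpha}=|\phi_0+e^{i\alpha}\phi_1|^2.$$

Define real functions $\psi_k$ on $J^n$ by

$$\prod_{j=1}^n\big(\phi_0(t_j)+z\phi_1(t_j)\big)=\sum_{k=0}^nz^k\psi_k(t_1,\dots,t_n).$$

They are orthogonal, $\|\psi_k\|_2^2=p_k$, and the sample has density $|\sum_ke^{ik\alpha}\psi_k|^2$. Integration over $\alpha$ turns the left side of (9) into

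$$\frac12+\sum_{k=0}^n\|U\psi_k\|_2^2-2\sum_{k=0}^{n-1}c_k,\qquad c_k=\int U\psi_k\psi_{k+1}.$$

By Bessel's inequality, $\|U\psi_k\|_2^2\ge c_{k-1}^2/p_{k-1}+c_k^2/p_{k+1}$, where undefined terms are omitted. The last display is thus at least

$$\frac12+\sum_{k=0}^{n-1}\Big\{c_k^2\Big(\frac1{p_k}+\frac1{p_{k+1}}\Big)-2c_k\Big\}.$$

Minimizing over each $c_k$ gives (9).

Now suppose $\mu\le1$, and denote the sum in (9) by $G$. Put $\varepsilon=\mu/n$, so that $\eta=\varepsilon/(1+2\varepsilon)$. Let $N$ be binomial with parameters $n-1$ and $\eta$, and let $q_k=P(N=k)$. From $p_k=n(1-\eta)q_k/(n-k)$ and $p_{k+1}=n\eta q_k/(k+1)$ we find

$$G=\frac{\mu(1+\varepsilon)}{1+2\varepsilon}\,E\frac1{a+N},\qquad a=1+\mu+\varepsilon.\tag{10}$$

In the identity

$$\frac1{a+N}=\frac1a-\frac N{a(a+1)}+\frac{N(N-1)}{a(a+1)(a+N)}$$

the last term vanishes unless $N\ge2$. Let $\nu=EN=(\mu-\varepsilon)/(1+2\varepsilon)$. Since $EN(N-1)\le\nu^2$,

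$$E\frac1{a+N}\le\frac1a-\frac{\nu(a+2-\nu)}{a(a+1)(a+2)}\le\frac{2a-\nu}{2a^2}\le\frac{2+2\mu-\nu}{2(1+\mu)^2}.\tag{11}$$

The second inequality in (11) follows from $2\nu\le a+1-2/a$. This holds because the right side increases with $a$, and at $a=1+\mu$ it equals $\mu(3+\mu)/(1+\mu)\ge2\mu\ge2\nu$. The third inequality holds because $(2a-\nu)/a^2$ decreases for $a>\nu$.

Moreover, since $1+2\mu\le2+\mu$,

$$2+2\mu-\nu=2+\mu+\frac{\varepsilon(1+2\mu)}{1+2\varepsilon}\le(2+\mu)\frac{1+3\varepsilon}{1+2\varepsilon}.$$

As $(1+\varepsilon)(1+3\varepsilon)\le(1+2\varepsilon)^2$, we conclude from (10) and (11) that

$$G\le\frac{\mu(2+\mu)}{2(1+\mu)^2}=\frac12-\frac1{2(1+\mu)^2}.\qquad∎$$

**REMARK.** The passage to (9) uses only that multiplication by $U$ is a symmetric operator. It is an instance of the relaxation underlying Personick's bound [11] in quantum estimation.

Theorem 1(ii) follows at once. For $f,g\in\mathcal F$ the densities $f_u$ lie in $\mathcal F$, and $Tf_u=Tf_0+\frac u2(Tf-Tg)$. If $\mu\le1$, Proposition 2 gives

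$$R_n\ge\frac{(Tf-Tg)^2}{8(1+\mu)^2}=\frac12\Big(\frac{Tf-Tg}{2+nd}\Big)^2.$$

For Theorem 1(iii), put

$$I=\int\frac{(f-g)^2}{2(f+g)},\qquad\chi(f,g)=\frac I{1-I}.$$

We claim that

$$D_n(\{f,g\})\ge\frac{(Tf-Tg)^2}{4(1+n\chi(f,g))}.\tag{12}$$

We may suppose that $Tf=1$, $Tg=-1$ and $I<1$. Given a kernel of finite risk, let $m=\frac12(E_f\delta-E_g\delta)$. The two squared biases average at least $(1-m)^2$. The two variances of $\delta$ average $\operatorname{Var}_{f_0}\delta-m^2$, and $m^2\le I\operatorname{Var}_{f_0}\delta$ by the Schwarz inequality. The average risk is therefore at least

$$(1-m)^2+\frac{m^2}{n\chi}\ge\frac1{1+n\chi},$$

which proves (12).

The Schwarz inequality also gives $1-I=\int2fg/(f+g)\ge A^2$. Hence, for $\mu\le1$,

$$1+n\chi\le1+4\mu+\frac{4\mu^2}n\le\Big(\frac43+\frac1n\Big)(1+\mu)^2.$$

Together with (12), this completes the proof of Theorem 1. ∎

We now show how far the constants can be moved.

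**PROPOSITION 3.** *Let $Tf=f(x)$.*

(i) *There are segments $\mathcal F_n$ of $C^\infty$ densities for which $D_n/\Omega_n^2\to1$ and $\liminf D_n/R_n>25/16$.*

(ii) *There are segments $\mathcal F_n$ of $C^\infty$ densities for which $D_n/\Omega_n^2\to3/4$.*

Thus the constant 1 in Theorem 1(i) and the constant $4/3$ in (iii) cannot be lowered. The factor 2 in $D_n\le2R_n$ cannot be replaced by $25/16$.

Let $g_+,g_-,g_0$ be $C^\infty$ densities with disjoint supports and $g_+(x)>0$. Let $N_\pm$ count the observations in the support of $g_\pm$, and put $N=N_++N_-$. In both examples $f_u(x)$ is a nonconstant affine function of $u\in[-1,1]$, so we may take $Tf_u=u$.

For (i) let $n>3$ and

$$f_u=\frac3n\Big(\frac{1+u}2g_++\frac{1-u}2g_-\Big)+\Big(1-\frac3n\Big)g_0.$$

The endpoints have $I=3/n$, so $\liminf D_n\ge1/4$ by (12).

To bound $\Omega_n$, write $u=\cos2\theta$ and $v=\cos2\theta'$ with $\theta,\theta'\in[0,\pi/2]$, and let $\gamma=|\theta-\theta'|$. Then $|u-v|\le2\sin\gamma$. Since $d\ge1-A$,

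$$2+nd(f_u,f_v)\ge5-3\cos\gamma\ge4\sin\gamma.$$

So $\Omega_n\le1/2$, and both $D_n$ and $\Omega_n^2$ tend to $1/4$.

On the other hand consider $(N_+-N_-)/(N+c)$ with $c=6/5$, an estimator of the type used in [6]. Conditioning on $N$ shows that its risk is

$$u^2E\frac{c^2}{(N+c)^2}+(1-u^2)E\frac N{(N+c)^2}.$$

The law of $N$ does not depend on $u$ and tends to the Poisson law with mean 3. The two expectations therefore tend to

$$e^{-3}\sum_{k\ge0}\frac{3^kc^2}{k!\,(k+c)^2}=0.1587\ldots,\qquad e^{-3}\sum_{k\ge0}\frac{3^kk}{k!\,(k+c)^2}=0.1598\ldots.$$

Both are less than $4/25$, which proves (i).

For (ii) let $n>2$ and

$$f_u=\tfrac12\big(1+u\sqrt{2/n}\big)g_++\tfrac12\big(1-u\sqrt{2/n}\big)g_-.$$

The endpoints have $nd\to1$, so $\liminf\Omega_n^2\ge4/9$. The estimator $\frac23(N_+-N_-)/\sqrt{2n}$ has the form (1), and its risk is at most $\frac19+\frac29=\frac13$. Hence $\limsup D_n/\Omega_n^2\le3/4$. Theorem 1(iii) gives the opposite bound. ∎

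## 5. A theorem on one-dimensional subfamilies

The Gaussian factor $1.25$ rests on an identity: the affine minimax risk of a convex class equals that of its hardest segment (see [4], [5]). For delta sequence estimators the identity is false, and the following takes its place.

**THEOREM 2.** *For every convex class $\mathcal F$, every bounded affine $T$ and every $n$,*

$$D_n(\mathcal F)\le\frac43\sup_{f,g\in\mathcal F}D_n(\{f,g\}).$$

*No smaller constant is valid for all $\mathcal F$, $T$ and $n$, even if each pair is replaced by the segment joining it.*

By Lemma 1, $D_n(\mathcal F)$ is the supremum of $D_n(\mathcal G)$ over finite sets $\mathcal G=\{f_j\}\subset\mathcal F$. Fix one with $D_n(\mathcal G)>0$, and scale $T$ so that $D_n(\mathcal G)=1$. The function $\max_jr(\delta,f_j)$ is convex, continuous and coercive on $L^2(\sum_jf_j)$, so it has a minimizer $\delta$. Put

$$m_j=E_{f_j}\delta,\qquad b_j=Tf_j-m_j,\qquad v_j=n^{-1}\operatorname{Var}_{f_j}\delta.$$

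At the minimizer, some convex combination of the gradients of the active risks vanishes. That is, there are probabilities $\pi_j$, supported where $b_j^2+v_j=1$, such that

$$\sum_j\pi_jb_jf_j=\frac1n\sum_j\pi_j(\delta-m_j)f_j\quad\text{a.e.}\tag{13}$$

Let $B=\sum\pi_jb_j^2$. Integrating (13) against 1 and against $\delta$ gives $\sum\pi_jb_j=0$ and $\sum\pi_jb_jm_j=1-B$. Hence $\sum\pi_jb_jTf_j=1$. It follows that

$$f_\pm=\frac1{1+B}\sum_j\pi_j(1\pm b_j)^2f_j$$

belong to $\mathcal F$, and that $Tf_+-Tf_-=4/(1+B)$.

By (13), for any real $\lambda$,

$$f_+-f_-=\frac4{1+B}\sum_j\pi_j\Big(\lambda b_j+(1-\lambda)\frac{\delta-m_j}n\Big)f_j.$$

Apply the Schwarz inequality to this sum with weights $\pi_j(1+b_j^2)f_j$, and integrate. For the pair $(f_+,f_-)$ this gives

$$I\le\frac4{1+B}\sum_j\pi_j\frac{\lambda^2b_j^2+(1-\lambda)^2v_j/n}{1+b_j^2}\le\lambda^2+(1-\lambda)^2\frac\kappa n,\qquad\kappa=\frac{4(1-B)}{1+B},$$

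where we used $4b_j^2\le(1+b_j^2)^2$. The choice $\lambda=\kappa/(n+\kappa)$ yields $I\le\kappa/(n+\kappa)$, that is, $n\chi(f_+,f_-)\le\kappa$. By (12),

$$D_n(\{f_+,f_-\})\ge\frac4{(1+B)^2(1+\kappa)}=\frac4{(1+B)(5-3B)}\ge\frac34.$$

This proves the inequality.

To see that the constant is exact, keep the notation of Proposition 3 and let $n>4$. Let $\mathcal F$ be the convex class of densities

$$\tfrac12\big(v+\xi/\sqrt n\big)g_++\tfrac12\big(v-\xi/\sqrt n\big)g_-+(1-v)g_0,\qquad 2/\sqrt n\le v\le1,\quad|\xi|\le2(1-v),$$

and let $T=\xi$. The statistic $Y=(N_+-N_-)/\sqrt n$ has mean $\xi$ and variance $v-\xi^2/n$.

Averaging a kernel with respect to $g_+$, $g_-$ and $g_0$ on their supports does not increase its risk. We may thus suppose that it takes constant values $(a_+,a_-,a_0)$ there. By symmetry, $(-a_-,-a_+,-a_0)$ has the same maximum risk, and by convexity the mean of the two is no worse. So only the estimators $\gamma Y$ need be considered. Their risks at $(v,\xi)=(1,0)$ and at $v=2/\sqrt n$, $\xi=2(1-v)$ show that

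$$D_n(\mathcal F)\ge(1-2/\sqrt n)^2\min_\gamma\max\{\gamma^2,4(1-\gamma)^2\}=\tfrac49(1-2/\sqrt n)^2.$$

Now take any segment in $\mathcal F$. Suppose first that $v$ varies by at least $n^{-1/4}$ on it. Then $\xi$ is an affine function of $v$ there, with slope at most $4n^{1/4}$ in absolute value. Substituting $N/n$ for $v$ gives an unbiased estimator of the form (1) with variance at most $4/\sqrt n$.

Otherwise let $v$ be the least value on the segment, and put $\tau=2(1-v)$. The estimator $\tau^2Y/(\tau^2+v)$ has risk at most

$$\frac{\tau^2v}{\tau^2+v}+n^{-1/4}\le\frac13+n^{-1/4},$$

because $\tau^2+v-3\tau^2v=(1-2v)^2(4-3v)\ge0$.

Every segment therefore has risk at most $\frac13+o(1)$, uniformly, while the whole class has risk at least $\frac49-o(1)$. ∎

## REFERENCES

[1] BARAUD,Y. and BIRGÉ, L. (2018). Rho-estimators revisited: general theory and applications. *Ann. Statist.* **46** 3767–3804.

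[2] BERTIN, K. and KLUTCHNIKOFF, N. (2026). A minimax theory for pointwise density estimation on geometrically complex domains. arXiv:2611.38359.

[3] BROWN, L. D. and FARRELL, R. H. (1990). A lower bound for the risk in estimating the value of a probability density. *J. Amer. Statist. Assoc.* **85** 1147–1153.

[4] DONOHO, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[5] DONOHO, D. L. and LIU, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19** 633–667, 668–701.

[6] HODGES, J. L. and LEHMANN, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* **21** 182–197.

[7] IBRAGIMOV, I. A. and HAS'MINSKII, R. Z. (1984). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29** 18–32.

[8] JUDITSKY, A. B. and NEMIROVSKI, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37** 2278–2300.

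[9] KURATOWSKI, K. and RYLL-NARDZEWSKI, C. (1965). A general theorem on selectors. *Bull. Acad. Polon. Sci.* **13** 397–403.

[10] PATSCHKOWSKI, T. and ROHDE, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

[11] PERSONICK, S. D. (1971). Application of quantum estimation theory to analog communication over quantum channels. *IEEE Trans. Inform. Theory* **17** 240–246.

[12] POLYANSKIY, Y. and WU, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[13] SACKS, J. and YLVISAKER, D. (1981). Asymptotically optimum kernels for density estimation at a point. *Ann. Statist.* **9** 334–346.

[14] WAHBA, G. (1975). Optimal convergence properties of variable knot, kernel, and orthogonal series methods for density estimation. *Ann. Statist.* **3** 15–29.

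[15] WALTER, G. and BLUM, J. (1979). Probability density estimation using delta sequences. *Ann. Statist.* **7** 328–340.
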